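# Stable Networks Are Shallow: A Sharp Bound on Depth by the Gradient Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling the branches of an $L$-block ResNet by $\tau=O(1/\sqrt L)$ gives a gradient bound that is independent of $L$. We prove that such a bound limits the effective depth, in every architecture. Take any network with Gaussian weights, and let $\mathcal G$ be the mean squared gradient of its output with respect to the standardized weights. We construct a network on the same weights that reproduces the output with mean squared error $3\mathcal G/k$. It performs at most $k$ weight multiplications in sequence, and $k^3$ forward passes' worth in total. Nothing is assumed about the width, the number of layers, the activations, normalization, attention or weight sharing. For bounded outputs the result extends to trained weights, with $\mathcal G$ increased by their Fisher information relative to the initialization. Hence noisy gradient descent with bounded gradients keeps a network shallow however long it runs. The linear dependence on $\mathcal G$ is optimal, and the dependence on the Fisher information is optimal up to a logarithm. For wide linear ResNets, $\tau=1/\sqrt L$ is exactly the threshold for bounded effective depth.

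## 1 Introduction

Residual networks [11] are the standard way to build models with many layers. Zhang, Yu, Yi, Chen and Liu [23] analyzed the block

$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),\qquad l=1,\dots,L,\tag{1}$$

where $\phi$ is the ReLU and the $W_l$ are Gaussian. They showed that $\tau=O(1/\sqrt L)$ keeps the forward and backward passes bounded, and that the exponent $1/2$ is sharp. In particular, the squared gradient norms of the $L$ blocks add up to $O(\tau^2L)=O(1)$. This is what lets one learning rate serve all depths.

It has long been suspected that ResNets obtain their stability by not being very deep. Veit et al. [20] observed that short paths carry most of their gradient. Zhang, Botev and Martens [21] therefore regard it as open whether truly deep networks can be trained efficiently. For the block (1), the suspicion can be confirmed by Picard iteration. That leaves room for a better design, perhaps with another normalization or another pattern of connections. The underlying question is:

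> "Can any architecture keep its gradient bounded while composing its weights to unbounded depth?"

We show that under Gaussian initialization none can. We model an architecture as an arbitrary computation that accesses its weights through linear operations. Its depth is the number of such operations that are performed in sequence. We prove three things.

- At initialization, every network can be approximated at a depth proportional to its squared gradient norm (Theorem 1). One explicit construction works for all architectures and all widths.
- For trained weights, the same construction needs depth proportional to the squared gradient norm plus the Fisher information of the weights (Theorem 3). This gives a bound along the whole trajectory of any optimizer run with noise and weight decay (Theorem 4).
- Both terms are necessary (Theorems 2 and 5). A wide linear ResNet with $\tau\le1$ and $\tau^2L$ large needs depth of order $\tau^2L$.

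A gradient bound makes the output close to a polynomial of low degree in the weights. This alone gives no small shallow network. For example, the trace of an $m\times m$ Gaussian matrix has degree one, yet $o(m)$ matrix–vector products reveal almost none of its variance. Our main step uses the fact that the output is itself computed by a network. We run that network on guessed weights, and apply the operations it requests to the true weights, all at once. We prove that each such round lowers the degree of the remaining uncertainty by one, up to a small error.

### 1.1 Related works

Besides the factor $\tau$, deep ResNets are stabilized by batch normalization [13, 7] and by Fixup [22]. Critical scalings and infinite-depth limits of specific residual models are studied in [10, 14, 3, 6], and the effect of the architecture on the rank of the gradient in [8]. The closest result in spirit is that of Philipp et al. [16]. They show, under certain conditions, that exploding gradients limit the effective depth that a multilayer perceptron reaches in training. We show that bounded gradients limit depth as well. We know of no earlier bound of this kind that is free of assumptions on the architecture.

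Fixed-point methods for evaluating a network in parallel appear in [19, 9]. Their fast convergence depends on the stability of the hidden dynamics. Our hypothesis concerns the output only, and the hidden states may be chaotic or discontinuous.

Our methods come from query complexity. Lemma 2 below adapts the argument of Schramm and Steif [17] from bits to adaptively chosen Gaussian directions. Lowering the degree by querying a set that meets every top-degree monomial is an idea of Nisan and Smolensky (see [5]). Sampling an execution consistent with past answers and then asking its queries goes back to Impagliazzo and Rudich [12]. Total influence is used as a budget for queries in [1], building on [15]. Gaussian conditioning as in [4] and the matrix–vector query model [18] are standard.

## 2 Preliminaries

We collect all trainable parameters in $w\in\mathbb R^N$, each divided by its standard deviation at initialization. The initial law is then $\gamma=\mathcal N(0,I_N)$. For instance, a matrix $W_l$ with $\mathcal N(0,1/m)$ entries contributes the entries of $\sqrt m\,W_l$. The input, which may be a batch or a sequence, is fixed and omitted from the notation. The model is as follows.

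- **Weight operation.** This is a linear map $w\mapsto Mw$. Examples are $W_lv$ and $W_l^Tv$ for a given vector $v$, a convolution, and reading a bias.
- **Network of size $q$.** It performs $q$ operations. Each $M_t$ is a Borel function of the earlier results $M_1w,\dots,M_{t-1}w$. The output $f(w)\in\mathbb R^p$ is a Borel function of all the results.
- **Depth.** A network has depth at most $k$ if its operations split into $k$ consecutive rounds, with each operation depending only on the results of earlier rounds.
- **Randomized network.** It may also use random variables independent of $w$.

Activations, skip connections, normalization, softmax and routing all belong to the Borel functions. As in the name ResNet-110, depth counts only weight operations. By *effective depth* we mean the depth needed to approximate $f$ with the same kinds of operations and a limited increase in size. Each theorem specifies the error and the size.

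We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm. The orthogonal projection onto a subspace $S$ is $P_S$, and $P_S^\perp=I-P_S$. We put $\operatorname{Var}(f)=\|f-\mathbb Ef\|_\gamma^2$. The degree-$d$ part of the Hermite expansion of $f$ is $f^{=d}$, and $f^{\le k}$ and $f^{>k}$ are the corresponding sums.

For locally Lipschitz $f$ and a probability measure $Q=\psi^2\gamma$ with $\psi\ge0$ locally Lipschitz, define the *gradient energy* and the *relative Fisher information* by

$$\mathcal G_Q(f)=\mathbb E_Q\|\nabla f\|_F^2,\qquad \mathcal I(Q)=4\,\mathbb E_\gamma\|\nabla\psi\|^2 .$$

Here $\nabla f$ is the $p\times N$ Jacobian. We abbreviate $\mathcal G=\mathcal G_\gamma$.

**The draft network.** Let $\Pi(w)\subseteq\mathbb R^N$ be the sum of the row spaces of the operations that a given network performs at weights $w$. Fix integers $k,s\ge1$ and set $S_0=\{0\}$. For $j=0,\dots,k$, do the following.

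1. Draw independent $z_{j,1},\dots,z_{j,s}\sim\gamma$, and form the *drafts* $\tilde w_{j,i}=P_{S_j}w+P_{S_j}^\perp z_{j,i}$.
2. Run the network on each draft, and set
$$y_j=\frac1s\sum_{i=1}^sf(\tilde w_{j,i}),\qquad S_{j+1}=S_j+\sum_{i=1}^s\Pi(\tilde w_{j,i}).$$
3. If $j<k$, apply all $sq$ operations of these runs to the true weights in one round. Together with the earlier results, they determine $P_{S_{j+1}}w$.

Only step 3 accesses $w$. This is therefore a randomized network of depth $k$ and size $ksq$, and it uses only operations that the original network can request. Its output will be either $y_k$ or $\bar y=\frac1{k+1}\sum_{j=0}^ky_j$.

For dense $m\times m$ layers that are used once each, a draft multiplies by the known part of $W_l$, which has rank at most $ks$. It adds a fresh Gaussian vector for the rest. The construction is informative when $ks\ll m$, since $m$ products would reveal the whole matrix.

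## 3 Stability and Depth at Initialization

We first bound the effective depth by the gradient energy. We then show that residual networks attain the bound, and discuss other methods of stabilization.

### 3.1 Depth is bounded if the gradient is bounded

**Theorem 1.** *Let $f\in L^2(\gamma)$ be the output of any network, and let $w\sim\gamma$. For all $k,s\ge1$,*

$$\mathbb E\|f(w)-y_k\|^2\le\Big(1+\frac1s\Big)\|f^{>k}\|_\gamma^2+\frac ks\operatorname{Var}(f).\tag{2}$$

*In particular, if $f$ is locally Lipschitz and $s=k^2$, then*

$$\mathbb E\|f(w)-y_k\|^2\le\frac{3\,\mathcal G(f)}{k}.\tag{3}$$

*Proof Outline.* Let $m_r$ be the expected squared norm of the part of $f^{=d}$ that involves no direction requested by the first $r$ drafts. The network computes $f$, so it must read directions that affect this part. One more draft requests such directions too. Quantitatively, $m_r^2\le\operatorname{Var}(f)(m_r-m_{r+1})$, which gives $m_s\le\operatorname{Var}(f)/(s+1)$. After the round, all other terms of degree $d$ have degree at most $d-1$ in the unknown weights. We apply this for $d=k,\dots,1$. Appendix B gives the details. ∎

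By (2), $k$ rounds do almost as well as the best polynomial of degree $k$ in all $N$ weights. The bound does not involve the width, the number of layers or the output dimension.

Inequality (2) also needs no differentiability. Let $w'=\rho w+\sqrt{1-\rho^2}\,z$, where $0\le\rho<1$ and $z\sim\gamma$ is independent of $w$. Whenever $\rho^{k+1}\le1/2$,

$$\mathbb E\|f(w)-f(w')\|^2=2\sum_d(1-\rho^d)\|f^{=d}\|_\gamma^2\ge\|f^{>k}\|_\gamma^2 .$$

So a random network that tolerates weight noise of relative size $\sigma$ has effective depth $O(\sigma^{-2})$.

### 3.2 A converse result for residual networks

In (1), let $\|h_0\|=1$ and let $W_l\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,1/m)$ entries. Then

$$\mathcal G(h_L)=\frac1m\sum_{i=1}^m\sum_{l=1}^L\mathbb E\big\|\nabla_{W_l}(h_L)_i\big\|_F^2 .$$

This is the mean-square form of the quantity bounded in [23, Theorem 3].

**Proposition 1.** *If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then $\mathcal G(h_L)\le\tau^2L(1+\tau^2)^{L-1}$.*

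*Proof.* Let a dot denote the derivative along an independent direction $\dot w\sim\gamma$, so that $\mathcal G(h_l)=\mathbb E\|\dot h_l\|^2$. Almost surely,

$$\|\dot h_l\|\le\|\dot h_{l-1}+\tau W_l\dot h_{l-1}+\tau\dot W_lh_{l-1}\|.$$

The three terms are orthogonal in $L^2$. Hence $\mathcal G(h_l)\le(1+\tau^2)\mathcal G(h_{l-1})+\tau^2\mathbb E\|h_{l-1}\|^2$. Similarly $\mathbb E\|h_l\|^2\le(1+\tau^2)^l$, and induction gives the claim. ∎

Thus $\tau=O(1/\sqrt L)$ gives bounded effective depth. The linear case shows that neither this threshold nor the leading term of (2) can be improved in general.

**Theorem 2.** *Let $\phi$ be the identity, $f=(1+\tau^2)^{-L/2}h_L$, $\theta=\tau^2/(1+\tau^2)$ and $B\sim\operatorname{Binomial}(L,\theta)$. Then*

$$\|f\|_\gamma=1,\qquad\mathcal G(f)=\theta L,\qquad\|f^{>k}\|_\gamma^2=\mathbb P(B>k).$$

*Fix $L,\tau,k$ and $q$. For each $m$, let $\hat f$ be the output of any randomized network of depth $k$ that uses at most $q$ products $W_lv$. Then*

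$$\liminf_{m\to\infty}\mathbb E\|f-\hat f\|^2\ge\mathbb P(B>k).$$

*Proof Outline.* The new part of each product is nearly orthogonal to all vectors submitted up to that round. Consequently the known parts of the matrices are close to a family in which every product of $k+1$ members vanishes. See Appendix D.1. ∎

If $k\le\theta L/2$, Chebyshev's inequality gives $\mathbb P(B>k)\ge1-4/(\theta L)$. So a depth proportional to $\mathcal G(f)$ is necessary. For $\tau=L^{-1/2+c}$ with $0<c\le1/2$, this depth is of order $L^{2c}$.

### 3.3 Consequences for other approaches to stability

Read in the other direction, Theorem 1 is a lower bound on gradients.

**Corollary 1.** *Let $f\in L^2(\gamma)$ be the locally Lipschitz output of a network of size $q$, and let $0<\epsilon\le1$. Suppose that every randomized network of depth $k$ and size $k\lceil2k/\epsilon\rceil q$, with the same kinds of operations, has mean squared error at least $\epsilon\operatorname{Var}(f)$. Then*

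$$\mathcal G(f)\ge\tfrac14\,\epsilon\,(k+1)\operatorname{Var}(f).$$

*Proof.* Take $s=\lceil2k/\epsilon\rceil$ in (2), and use $\|f^{>k}\|_\gamma^2\le\mathcal G(f)/(k+1)$, which follows from (5) in Appendix A. ∎

No normalization layer, activation function or pattern of skip connections avoids this bound. Neither does a change in the scales of the Gaussian initialization, since $\mathcal G$ is measured in standardized weights.

For a scalar output and the quadratic loss, $\|\nabla f\|^2$ is the top eigenvalue of the Gauss–Newton matrix of one sample. In these coordinates, and for unit output variance, the mean curvature that restricts the learning rate therefore grows at least linearly with the effective depth.

## 4 Stability and Depth after Training

Trained weights can concentrate on a set that is exponentially unlikely at initialization. A change of measure in Theorem 1 would then require exponentially many rounds. The next theorem avoids this loss.

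We assume $\|f\|\le1$. This holds for class probabilities. Other outputs can be rescaled and then projected onto the unit ball, and the projection does not increase the gradient norm.

**Theorem 3.** *Let $f$ be the locally Lipschitz output of any network, with $\|f\|\le1$. Let $\bar y$ be the output of the draft network of depth $k$ with $s=k^2$. For every law $Q$ as in Section 2,*

$$\mathbb E_{w\sim Q}\|f(w)-\bar y\|^2\le\frac{60}{k}\Big(1+\mathcal G_Q(f)+\mathcal I(Q)\Big).$$

The draft network does not know $Q$. One shallow architecture serves all training procedures and all training sets.

*Proof Outline.* Write $Q=\psi^2\gamma$. The directions added in different rounds are orthogonal, so a typical round carries only a $1/k$ share of the gradient energy of $\psi$ and of $\psi f$. Both functions are then close to polynomials of degree $k$ that ignore the requested directions. Such polynomials barely depend on anything the network reads, so their product is almost uncorrelated with $f$. This forces $f$ to be close, under $Q$, to its current Gaussian conditional mean. Appendix C contains the argument. ∎

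For a Gibbs law $Q\propto e^{-\beta F}\gamma$ with training loss $F$, we have $\mathcal I(Q)=\beta^2\,\mathbb E_Q\|\nabla F\|^2$. Both terms in Theorem 3 are then gradient norms. The same holds along a training trajectory. Consider

$$w^{(0)}\sim\gamma,\qquad w^{(t+1)}=e^{-\lambda}\big(w^{(t)}+\Delta_t\big)+\sqrt{1-e^{-2\lambda}}\,\xi_t ,\tag{4}$$

where $\lambda>0$ and $\xi_t\sim\gamma$ is independent of $(w^{(t)},\Delta_t)$. The update $\Delta_t$ is arbitrary, and may depend on the data and on the whole history. The weight decay and the noise are matched so that they alone preserve the initialization.

**Theorem 4.** *Let $f$ and $\bar y$ be as in Theorem 3. For every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\big\|f(w^{(t)})-\bar y(w^{(t)})\big\|^2\le\frac{60}k\Big(1+\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla f(w^{(t)})\|_F^2+\frac{\|\Delta_{t-1}\|^2}{\lambda^2}\Big]\Big).$$

*Proof.* Apply Theorem 3 to the law of each $w^{(t)}$, and bound the sum of the Fisher informations by Lemma 5 in Appendix C. ∎

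Two cases are of particular interest.

- **Noisy gradient descent.** For $\Delta_t=-\eta\nabla F(w^{(t)})$, the last term is $(\eta/\lambda)^2\|\nabla F\|^2$. If the gradient bounds and $\eta/\lambda$ are independent of the number of layers, then so is the effective depth at a typical step, for any training time.
- **Any training run of bounded displacement.** Take $T=1$ and let $\Delta_0$ be the total displacement of the run, with $\|\Delta_0\|\le R$. Then $w^{(1)}$ is the trained weight vector perturbed by noise of relative size about $\sqrt{2\lambda}$. It lies within distance $R$ of a standard Gaussian vector, so the error is at most
$$\frac{60}k\Big(1+\mathbb E_\gamma\sup_{\|v\|\le R}\|\nabla f(w+v)\|_F^2+\frac{R^2}{\lambda^2}\Big),$$
with the supremum over points of differentiability. Over-parameterized convergence proofs such as that of [23] control these same two quantities, the gradient near initialization and the distance traveled.

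Training can create depth without large gradients, provided that it stores enough information in the weights.

**Theorem 5.** *For all $L,q\ge1$ there are a network of depth and size $L$ and a law $Q$ with the following properties. Each operation of the network reads one expert of a mixture-of-experts layer. Its output satisfies $|f|\le1$ and $\|\nabla f\|\le1$ almost everywhere, and*

$$\mathcal I(Q)\le9L\lceil\log_2(8q)\rceil .$$

*Every randomized network of depth less than $L$ that reads at most $q$ experts has mean squared error at least $1/2$ under $Q$.*

*Proof Outline.* The signs of each expert's weights select the next expert, and $Q$ keeps the weights on the route away from zero. The lower bound is the usual pointer-chasing argument, given in Appendix D.2. ∎

Taking $q=L^4$ shows that the linear dependence on $\mathcal I(Q)$ in Theorem 3 is optimal up to a logarithmic factor.

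## 5 Conclusion

In every architecture with Gaussian initialization, the effective depth is bounded by the squared gradient norm plus the Fisher information acquired in training. The bounded effective depth of a ResNet with $\tau=1/\sqrt L$ is therefore shared by any design that achieves the same gradient bound.

The results have three limits. Depth counts weight operations only, and the drafts themselves are computed sequentially. Orthogonal initialization and the training of zero-initialized weights are not covered. Finally, Theorem 4 is uninformative when the standardized weights travel a distance that grows quickly with the width, as in feature-learning limits. Theorem 5 shows that a gradient bound alone cannot cover that regime.

## Appendix A. Useful Lemmas

Fix a subspace $H$ and an orthonormal basis adapted to $H\oplus H^\perp$. Every $g\in L^2(\gamma)$, scalar or vector valued, expands in orthonormal Hermite polynomials as

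$$g=\sum_{\alpha,\beta}g_{\alpha\beta}\,\mathrm{He}_\alpha(P_Hw)\,\mathrm{He}_\beta(P_H^\perp w).$$

The part $g^{=d}$ consists of the terms with $|\alpha|+|\beta|=d$, and it does not depend on the basis.

Define $A_Hg(w)=\mathbb E_z\,g(P_Hz+P_H^\perp w)$ with $z\sim\gamma$. This operator keeps exactly the terms with $\alpha=0$. It is therefore an orthogonal projection that commutes with $g\mapsto g^{=d}$. If $H\subseteq S$, then $A_SA_H=A_S$.

If $g$ is also locally Lipschitz with $\nabla g\in L^2(\gamma)$, the standard formula for derivatives of Hermite expansions gives

$$\mathbb E\|\nabla g\,P_H\|_F^2=\sum_{\alpha,\beta}|\alpha|\,\|g_{\alpha\beta}\|^2,\qquad\mathbb E\|\nabla g\|_F^2=\sum_dd\,\|g^{=d}\|_\gamma^2.\tag{5}$$

**Lemma 1.** *Run a randomized network on $w\sim\gamma$. Let $\mathcal T$ be the $\sigma$-field generated by its randomness and its results, and let $S$ be the sum of the row spaces of its operations. Then $S$ and $P_Sw$ are $\mathcal T$-measurable. Given $\mathcal T$, the vector $P_S^\perp w$ is standard Gaussian on $S^\perp$.*

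*Proof.* Suppose that the claim holds before an operation $M$, which is $\mathcal T$-measurable. Let $S'=S+\operatorname{row}(M)$. Given $\mathcal T$, observing $Mw$ is equivalent to observing the projection of $w$ onto $S'\cap S^\perp$. This projection is conditionally independent of $P_{S'}^\perp w$. The claim follows by induction. ∎

The next lemma measures the effect of averaging a polynomial over the directions that the network reads.

**Lemma 2.** *Fix a network and a subspace $H$. Let $w\sim\gamma$ and $S=S(w)=H+\Pi(w)$, and let $\mathcal T$ be generated by $P_Hw$ and the results of the network. For a polynomial $g$, put $g^\circ(w)=(A_{S(w)}g)(w)$.*

*(a) For scalar polynomials $a,b$, we have $\mathbb E[a^\circ b^\circ\mid\mathcal T]=\int A_Sa\cdot A_Sb\,d\gamma$. The same holds coordinatewise when $b$ is vector valued.*

*(b) If $g=g^{=d}$, then $\mathbb E\|g-g^\circ\|^2=\|g\|_\gamma^2-\mathbb E\|A_Sg\|_\gamma^2$.*

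*In the integral and in $\|A_Sg\|_\gamma$, the subspace $S$ is held fixed.*

*Proof.* Apply Lemma 1 to the network that first reads $P_Hw$ and then runs the given one. Given $\mathcal T$, both $S$ and $P_Sw$ are fixed and $P_S^\perp w$ is standard Gaussian. Since $A_Sa$ and $A_Sb$ are functions of $P_S^\perp w$, part (a) follows.

For (b), expand $g$ in a basis adapted to $S\oplus S^\perp$. The terms of $A_Sg$ have $|\beta|=d$, and those of $g-A_Sg$ have $|\beta|<d$. The two parts are thus orthogonal given $\mathcal T$, so

$$\mathbb E\big[\|g-g^\circ\|^2\mid\mathcal T\big]=\mathbb E\big[\|g\|^2\mid\mathcal T\big]-\|A_Sg\|_\gamma^2 .$$

Take expectations. ∎

**One stage of the draft network.** For independent $z_1,z_2,\ldots\sim\gamma$, write

$$H_r=\Pi(z_1)+\dots+\Pi(z_r),\qquad H_0=\{0\}.$$

If $w\sim\gamma$ is independent of the $z_i$, then

$$\big(H_r,\;H_r+\Pi(w)\big)\ \text{ has the same law as }\ (H_r,H_{r+1}).\tag{6}$$

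Now run the draft network on $w\sim\gamma$. Let $\mathcal T_j$ be generated by the noise and the results of the stages before $j$. Given $\mathcal T_j$, the vector $P_{S_j}^\perp w$ and the $s$ vectors $P_{S_j}^\perp z_{j,i}$ are independent standard Gaussians on $S_j^\perp$, by Lemma 1. The restriction

$$f_j(v)=f(P_{S_j}w+v),\qquad v\in S_j^\perp,$$

is the output of a network on $S_j^\perp$, which reads the subspace $P_{S_j}^\perp\Pi(P_{S_j}w+v)$. For this restricted network, the role of $H_s$ is played by

$$K_j=S_{j+1}\cap S_j^\perp .$$

We may therefore apply any statement about $(f,H_s)$ to $(f_j,K_j)$, conditionally on $\mathcal T_j$. In every realization, the subspaces $K_0,\dots,K_k$ are mutually orthogonal.

## Appendix B. Depth Bound at Initialization

**Lemma 3.** *If $f\in L^2(\gamma)$ is the output of a network and $d\ge1$, then*

$$\mathbb E\|A_{H_s}f^{=d}\|_\gamma^2\le\frac{\operatorname{Var}(f)}{s+1}.$$

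*Proof.* Let $V=\operatorname{Var}(f)$, which we may assume positive, and let $m_r=\mathbb E\|A_{H_r}f^{=d}\|_\gamma^2$. Condition on $H=H_r$, put $g=A_Hf^{=d}$, and use the notation of Lemma 2.

The function $g$ is an orthogonal projection of $f-\mathbb Ef$. Also, $f$ is $\mathcal T$-measurable, and Lemma 2(a) with $a=1$ gives $\mathbb E[g^\circ\mid\mathcal T]=0$. Hence

$$\|g\|_\gamma^2=\mathbb E\langle f-\mathbb Ef,\,g\rangle=\mathbb E\langle f-\mathbb Ef,\,g-g^\circ\rangle .$$

By Cauchy–Schwarz and Lemma 2(b),

$$\|g\|_\gamma^4\le V\Big(\|g\|_\gamma^2-\mathbb E_w\|A_{H+\Pi(w)}f^{=d}\|_\gamma^2\Big).$$

Average over $H_r$, using Jensen's inequality and (6). This gives $m_r^2\le V(m_r-m_{r+1})$.

The numbers $x_r=m_r/V$ therefore satisfy $x_0\le1$ and $x_{r+1}\le x_r-x_r^2\le x_r/(1+x_r)$. By induction, $x_r\le1/(r+1)$. ∎

*Proof of Theorem 1.* Let $t_j(d)=\mathbb E\|f_j^{>d}\|_\gamma^2$, where the expansion and the norm are taken on $S_j^\perp$.

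Fix $d\ge1$ and $j<k$. Condition on $\mathcal T_j$ and on the drafts of stage $j$, and expand $f_j$ in a basis adapted to $K_j\oplus S_{j+1}^\perp$. The function $f_{j+1}$ is obtained by substituting a standard Gaussian vector for the $K_j$-coordinates. Averaged over that vector, its squared norm in degrees at least $d$ equals

$$\sum_{|\beta|\ge d}\sum_\alpha\|(f_j)_{\alpha\beta}\|^2\le\|f_j^{>d}\|_\gamma^2+\|A_{K_j}f_j^{=d}\|_\gamma^2 .$$

The inequality holds because a term with $|\beta|\ge d$ either has total degree above $d$, or has $\alpha=0$ and $|\beta|=d$.

Apply Lemma 3 conditionally, and use $\mathbb E\operatorname{Var}(f_j)\le\operatorname{Var}(f)$. We obtain

$$t_{j+1}(d-1)\le t_j(d)+\frac{\operatorname{Var}(f)}{s+1}.$$

Taking $d=k-j$ for $j=0,\dots,k-1$ gives

$$t_k(0)\le\|f^{>k}\|_\gamma^2+\frac{k}{s+1}\operatorname{Var}(f).$$

Here $t_k(0)$ is the expected conditional variance of $f(w)$ given $\mathcal T_k$. Given $\mathcal T_k$, the value $f(w)$ and the $s$ values averaged in $y_k$ are independent and identically distributed. So $\mathbb E\|f(w)-y_k\|^2=(1+1/s)\,t_k(0)$, which proves (2).

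For (3) we may assume $\mathcal G(f)<\infty$. Then (5) gives $\|f^{>k}\|_\gamma^2\le\mathcal G(f)/(k+1)$ and $\operatorname{Var}(f)\le\mathcal G(f)$. Substitute these into (2). ∎

## Appendix C. Depth Bound after Training

### C.1 One stage

For a matrix-valued function $X$, define the seminorm

$$[X]^2=\mathbb E\|X(w)P_{H_s}\|_F^2+\frac1{k+1}\mathbb E\|X(w)\|_F^2,$$

where $w\sim\gamma$ is independent of $H_s$.

**Lemma 4.** *Let $f$ be the locally Lipschitz output of a network, with $\|f\|\le1$. Let $\psi$ be a locally Lipschitz scalar function with $\psi,\nabla\psi\in L^2(\gamma)$. Then*

$$\|\psi\,(f-\mathbb E_\gamma f)\|_\gamma\le[\psi\nabla f]+4[\nabla\psi]+6\sqrt{k/s}\;\|\psi\|_\gamma .$$

*Proof.* Put $e=f-\mathbb E_\gamma f$ and $u=\psi e$, so that $\|e\|\le2$ pointwise. Let $r$ be uniform on $\{0,\dots,s-1\}$ and independent of everything else. Set

$$H=H_r,\qquad S=H+\Pi(w),\qquad a=A_H\psi^{\le k},\qquad b=A_Hu^{\le k}.$$

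Expectations below are over $r$, the $z_i$ and $w\sim\gamma$. Lemma 2 is applied conditionally on $H$.

*Step 1: replace $\psi,u$ by $a,b$.* In a basis adapted to $H\oplus H^\perp$, each term of $\psi-a$ has $|\alpha|\ge1$ or total degree at least $k+1$. The same is true of $u-b$. Since $H\subseteq H_s$, (5) gives

$$\mathbb E(\psi-a)^2\le[\nabla\psi]^2,\qquad\mathbb E\|u-b\|^2\le[\nabla u]^2 .$$

Also $\mathbb E\|b\|^2\le\|u\|_\gamma^2$. Therefore

$$\begin{aligned}\|u\|_\gamma^2&=\mathbb E\langle u,u-b\rangle+\mathbb E\langle(\psi-a)e,b\rangle+\mathbb E\langle ae,b\rangle\\&\le\big([\nabla u]+2[\nabla\psi]\big)\|u\|_\gamma+\mathbb E\langle ae,b\rangle .\end{aligned}\tag{7}$$

*Step 2: $a$ and $b$ barely depend on what the network reads.* For any fixed $g\in L^2(\gamma)$, (6) gives the telescoping sum

$$\mathbb E\|A_Hg-A_Sg\|_\gamma^2=\frac1s\sum_{i=0}^{s-1}\mathbb E\Big(\|A_{H_i}g\|_\gamma^2-\|A_{H_{i+1}}g\|_\gamma^2\Big)\le\frac{\|g\|_\gamma^2}{s}.\tag{8}$$

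Apply Lemma 2(b) to $a^{=d}=A_H\psi^{=d}$ for $d=1,\dots,k$, and then (8) to $\psi^{=d}$. The constant term is unchanged by $a\mapsto a^\circ$. Cauchy–Schwarz over $d$, and the same argument for $b$, give

$$\mathbb E(a-a^\circ)^2\le\frac ks\|\psi\|_\gamma^2,\qquad\mathbb E\|b-b^\circ\|^2\le\frac ks\|u\|_\gamma^2 .$$

Lemma 2(a) gives $\mathbb E(a^\circ)^2\le\|\psi\|_\gamma^2$. Since $ab-a^\circ b^\circ=(a-a^\circ)b+a^\circ(b-b^\circ)$, we get

$$\big|\mathbb E\langle e,\,ab-a^\circ b^\circ\rangle\big|\le4\sqrt{k/s}\;\|\psi\|_\gamma\|u\|_\gamma .\tag{9}$$

*Step 3: $a^\circ b^\circ$ is almost uncorrelated with $e$.* The vector $e$ is $\mathcal T$-measurable. By Lemma 2(a), and because $A_S$ is an orthogonal projection,

$$\mathbb E[a^\circ b^\circ\mid H,\mathcal T]=\int ab\,d\gamma-\int(a-A_Sa)(b-A_Sb)\,d\gamma .$$

The first integral depends only on $H$. It is thus independent of $e$, which has mean zero, so it contributes nothing. For the second, use Cauchy–Schwarz and (8) with $g=\psi^{\le k}$ and $g=u^{\le k}$. We obtain

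$$\big|\mathbb E\langle e,a^\circ b^\circ\rangle\big|\le\frac2s\|\psi\|_\gamma\|u\|_\gamma .\tag{10}$$

Insert (9) and (10) into (7), use $1/s\le\sqrt{k/s}$, and divide by $\|u\|_\gamma$. The case $u=0$ is trivial. Finally, $\nabla u=\psi\nabla f+e\,\nabla\psi$ gives $[\nabla u]\le[\psi\nabla f]+2[\nabla\psi]$. ∎

### C.2 Proof of Theorem 3

Assume that $\mathcal G_Q(f)$ and $\mathcal I(Q)$ are finite, and write $Q=\psi^2\gamma$. We run the draft network with $w\sim\gamma$. Expectations under $Q$ are obtained by inserting the factor $\psi(w)^2$. Put $\mu_j=\mathbb E_\gamma[f\mid\mathcal T_j]$.

Apply Lemma 4, conditionally on $\mathcal T_j$, to the restrictions of $f$ and $\psi$. Its integrability hypotheses hold almost surely. Both functions are almost surely differentiable at $w$, and the gradients of the restrictions there are $\nabla f\,P_{S_j}^\perp$ and $\nabla\psi\,P_{S_j}^\perp$.

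The subspaces $K_j$ are mutually orthogonal. So for any matrix function $X$,

$$\frac1{k+1}\sum_{j=0}^k\Big(\mathbb E\|X(w)P_{K_j}\|_F^2+\frac{\mathbb E\|X(w)\|_F^2}{k+1}\Big)\le\frac{2\,\mathbb E\|X(w)\|_F^2}{k+1}.$$

Use this with $X=\psi\nabla f$ and with $X=\nabla\psi$. Take the $L^2$ norm of the inequality of Lemma 4 over $\mathcal T_j$ and a uniform index $j\in\{0,\dots,k\}$. By Minkowski's inequality and $\mathbb E_\gamma\psi^2=1$,

$$\Big(\frac1{k+1}\sum_{j=0}^k\mathbb E_Q\|f-\mu_j\|^2\Big)^{1/2}\le\sqrt{\frac{2\mathcal G_Q(f)}{k+1}}+\sqrt{\frac{8\mathcal I(Q)}{k+1}}+6\sqrt{\frac ks}.$$

Given $w$ and $\mathcal T_j$, the vector $y_j$ is an average of $s$ independent vectors with mean $\mu_j$ and norm at most one. Hence $\mathbb E_Q\|y_j-\mu_j\|^2\le1/s$. With $s=k^2$, convexity and Minkowski's inequality give

$$\big(\mathbb E_Q\|f-\bar y\|^2\big)^{1/2}\le\frac{\sqrt{2\mathcal G_Q(f)}+\sqrt{8\mathcal I(Q)}+7}{\sqrt k}.$$

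Square both sides and apply Cauchy–Schwarz, noting that $2+8+49\le60$. ∎

### C.3 Fisher information along training

Let $\nu U_u$ denote the law of $e^{-u}v+\sqrt{1-e^{-2u}}\,z$, for independent $v\sim\nu$ and $z\sim\gamma$. Write $\operatorname{Ent}(\nu)=\operatorname{KL}(\nu\,\|\,\gamma)$. We use two standard facts about this Ornstein–Uhlenbeck semigroup [2, Chapter 5]. If $\operatorname{Ent}(\nu)<\infty$, then

$$\operatorname{Ent}(\nu)-\operatorname{Ent}(\nu U_u)=\int_0^u\mathcal I(\nu U_r)\,dr ,$$

and $r\mapsto\mathcal I(\nu U_r)$ is nonincreasing.

**Lemma 5.** *Let $Q_t$ be the law of $w^{(t)}$ in (4). Then $Q_t$ has a smooth positive density, and*

$$\sum_{t=1}^T\mathcal I(Q_t)\le\frac1{\lambda^2}\sum_{t=0}^{T-1}\mathbb E\|\Delta_t\|^2 .$$

*Proof.* For $t\ge1$ the law $Q_t$ is a Gaussian convolution, which gives the first claim. Assume that the right side is finite.

Let $\nu_t$ be the law of $e^{-\lambda/2}(w^{(t)}+\Delta_t)+\sqrt{1-e^{-\lambda}}\,z$, so that $Q_{t+1}=\nu_tU_{\lambda/2}$. Compare the joint law of $w^{(t)}$ and this vector with the joint law obtained when $w^{(t)}\sim\gamma$ and $\Delta_t=0$. The latter has second marginal $\gamma$. Data processing, the chain rule and the convexity of relative entropy give

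$$\operatorname{Ent}(\nu_t)\le\operatorname{Ent}(Q_t)+\frac{\mathbb E\|\Delta_t\|^2}{2(e^\lambda-1)}\le\operatorname{Ent}(Q_t)+\frac{\mathbb E\|\Delta_t\|^2}{2\lambda}.$$

The two facts above give $\frac\lambda2\mathcal I(Q_{t+1})\le\operatorname{Ent}(\nu_t)-\operatorname{Ent}(Q_{t+1})$. Combine these inequalities and sum over $t$, using $\operatorname{Ent}(Q_0)=0$ and $\operatorname{Ent}(Q_T)\ge0$. ∎

## Appendix D. Proofs of the Converse Results

### D.1 Proof of Theorem 2

For $A=\{l_1<\dots<l_d\}\subseteq\{1,\dots,L\}$, write $W_A=W_{l_d}\cdots W_{l_1}$. Then

$$f=\sum_A\sqrt{\theta^{|A|}(1-\theta)^{L-|A|}}\;W_Ah_0 .$$

The functions $W_Ah_0$ are orthonormal in $L^2(\gamma)$, and $W_Ah_0$ has pure Hermite degree $|A|$. Together with (5), this gives the three identities.

Now consider a network of depth $k$, and let $\mathcal T$ be as in Lemma 1. Let $P_{l,j}$ be the projection onto the span of the vectors multiplied by $W_l$ in the first $j$ rounds. Let $V_j$ be the span of all vectors submitted in those rounds, with $V_0=\{0\}$ and $P_{l,0}=0$. Put

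$$M_{l,j}=W_l(P_{l,j}-P_{l,j-1}),\qquad M_l=\sum_{j=1}^kM_{l,j}=W_lP_{l,k},\qquad\tilde M_l=\sum_{j=1}^kP_{V_j}^\perp M_{l,j}.$$

By Lemma 1, the matrices $W_l$ are independent given $\mathcal T$, with means $M_l$. Thus $\mathbb E[W_Ah_0\mid\mathcal T]=M_Ah_0$, where $M_A=M_{l_d}\cdots M_{l_1}$.

Before round $j$ is answered, $V_j$ and $P_{l,j}$ are already determined. Conditionally, $M_{l,j}$ then has the law of $Z(P_{l,j}-P_{l,j-1})$, where $Z$ is a fresh matrix with $\mathcal N(0,1/m)$ entries. Hence $\mathbb E\|P_{V_j}M_{l,j}\|_F^2\le q^2/m$, and so $\|M_l-\tilde M_l\|\to0$ in probability as $m\to\infty$.

If $v\perp V_i$, then $M_{l,j}v=0$ for all $j\le i$. Therefore $\tilde M_lv\perp V_{i+1}$ when $i<k$, and $\tilde M_lv=0$ when $i=k$. Every vector is orthogonal to $V_0$, so every product of $k+1$ of the matrices $\tilde M_l$ vanishes.

We have $\|M_l\|\le\|W_l\|$, and each moment of $\|W_l\|$ is bounded uniformly in $m$. For $|A|>k$ it follows that $\|M_Ah_0\|\to0$, first in probability and then in $L^2$. Consequently

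$$\big(\mathbb E\|\mathbb E[f\mid\mathcal T]\|^2\big)^{1/2}\le\|f^{\le k}\|_\gamma+o(1).$$

Since $\hat f$ is $\mathcal T$-measurable,

$$\mathbb E\|f-\hat f\|^2\ge1-\mathbb E\|\mathbb E[f\mid\mathcal T]\|^2\ge\mathbb P(B>k)-o(1).\qquad∎$$

### D.2 Proof of Theorem 5

Let $b=\lceil\log_2(8q)\rceil$. Layer $l$ has one expert $W_{l,\sigma}\in\mathbb R^b$ for each $\sigma\in\{\pm1\}^b$. The network follows the route

$$\sigma_1=(1,\dots,1),\qquad v_l=W_{l,\sigma_l},\qquad\sigma_{l+1}=\operatorname{sign}(v_l),$$

with $\operatorname{sign}(0)=1$. Let $\zeta(x)=c\max\{|x|-1,0\}$, where $c$ is chosen so that $\mathbb E\zeta(Z)^2=1$ for a standard normal $Z$. Define

$$f=\operatorname{sign}(v_{L,1})\,\min\Big\{1,\ \min_{l,i}|v_{l,i}|\Big\},\qquad\psi=\prod_{l=1}^L\prod_{i=1}^b\zeta(v_{l,i}).$$

*Regularity.* The route is constant on each open orthant. There $f$ is $1$-Lipschitz, and $\psi$ is Lipschitz on bounded sets. If no coordinate on the route vanishes, the route is locally constant. Otherwise it is locally constant up to the first layer with a vanishing coordinate, and both $f$ and $\psi$ tend to their value $0$ at that point. So both functions are continuous, hence locally Lipschitz, and $\|\nabla f\|\le1$ almost everywhere.

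*Fisher information.* Under $\gamma$, the $v_{l,i}$ are independent standard normals. Thus $Q=\psi^2\gamma$ is a probability measure, and

$$\mathcal I(Q)=4Lb\,\frac{\mathbb P(|Z|>1)}{\mathbb E\max\{|Z|-1,0\}^2}\le4Lb\cdot\frac{0.32}{0.15}\le9Lb .$$

*Lower bound.* By Lemma 1, we can sample $Q$ as follows. Draw the $v_{l,i}$ independently from the symmetric law $\zeta^2\,\mathcal N(0,1)$. Draw an independent standard Gaussian table $(G_{l,\sigma})$. Then replace $G_{l,\sigma_l}$ by $v_l$ for each $l$. Under $Q$, the output $f=\operatorname{sign}(v_{L,1})$ is a uniform sign.

Take a network of depth less than $L$ with at most $q$ reads. We may assume that its output lies in $[-1,1]$. Consider an ideal run in which, during round $j$, a read of $(l,\sigma_l)$ with $l\le j$ returns $v_l$, and every other read returns the entry of $G$.

The reads in round $j$ of the ideal run depend only on $G$, on $v_1,\dots,v_{j-1}$ and on the network's own randomness. For $l>j$, the index $\sigma_l$ is uniform and independent of these. Hence the probability that some read in some round $j$ hits $(l,\sigma_l)$ with $l>j$ is at most $q2^{-b}\le1/8$. Outside this event, the real and ideal runs coincide.

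The ideal output is independent of $v_L$, so its mean squared error is at least $1$. Squared errors are at most $4$. The real mean squared error is therefore at least $1-4/8=1/2$. ∎
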